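# Full-step Sequential Projected Newton method: a characterization of the forward models for which it converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequential Projected Newton method of Cornelis and Vanroose repeatedly minimizes a convex regularization function subject to a linearized discrepancy constraint. Its practical version has no line-search. This was observed to be harmless for overdetermined problems, while underdetermined problems sometimes diverged. We determine the forward models for which full steps can be trusted. For a model of rank at least two, the method is locally convergent for all regularization functions and all small noise-levels if and only if the null space of the Jacobian is the same at every point. The critical noise-level is the reciprocal of the largest curvature of the image of a straight line. Below it we prove linear convergence without any smoothness or second order condition on the regularization function. Above it we construct Tikhonov problems for which the iterates diverge from almost every point near the unique solution. The characterization rests on a rigidity theorem for maps that send lines to curves of bounded curvature. In Talbot-Lau tomography, conventional phase stepping is safe for every projection geometry. An underdetermined scan with one exposure per ray and a full-rank projection matrix is unsafe at almost every image, at every noise-level and for every fixed step-length.

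## 1. Introduction

We study the noise constrained problem

$$\min_{x\in\mathbb R^n}\Psi(x)\quad\text{subject to}\quad c(x):=\tfrac12\|s(x)-b\|^2-\tfrac12\sigma^2\le 0, \tag{1}$$

with forward model $s\in C^2(\mathbb R^n;\mathbb R^m)$, data $b\in\mathbb R^m$ and noise-level $\sigma>0$. No relation between $m$ and $n$ is assumed. We write $J(x)$ for the Jacobian, $N(x)$ for its null space and $s''(x)[v,w]$ for the second derivative.

By a *regularization function* we mean $\Psi(x)=\psi(Lx)$, where $L$ is any matrix and $\psi$ is a finite convex function with bounded sublevel sets. This covers the $\ell_1$ norm and total variation, with or without smoothing. It also covers the *Tikhonov functions* $\frac12\|L(x-\bar x)\|^2$ with $L$ invertible. We call $x^*$ a *KKT point* if

$$c(x^*)=0,\qquad 0\notin\partial\Psi(x^*),\qquad -\lambda^*\nabla c(x^*)\in\partial\Psi(x^*)\ \text{ for some }\lambda^*>0. \tag{2}$$

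Linearizing $s$ at $x$ replaces $c$ by the convex quadratic function

$$q_x(y)=\tfrac12\|s(x)+J(x)(y-x)-b\|^2-\tfrac12\sigma^2 .$$

The Sequential Projected Newton (SPN) method [1], with exactly solved sub-problems and a fixed step-length $\beta\in(0,1]$, is the iteration

$$y_k\in\operatorname{argmin}\{\Psi(y):q_{x_k}(y)\le0\},\qquad x_{k+1}=x_k+\beta(y_k-x_k). \tag{3}$$

In [1] the constraint is written as an equality, which is equivalent when its multiplier is positive. The choice $\beta=1$ is the *full-step* method.

Cornelis and Vanroose prove a convergence result for a line-search version of (3), under assumptions that include uniform injectivity of the Jacobians. They then drop the line-search, because it never shortened a step in their experiments. They also report that the resulting method converges on many underdetermined problems but diverges on some. Since the method is meant to accept any convex prior, this suggests a question about $s$ alone: *for which forward models is the line-search unnecessary, whatever the data and the regularization function?*

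We call a KKT point $x^*$ *attracting* if the following holds for $\beta=1$ and all $x_0$ near $x^*$. All sub-problems have solutions and, whichever solutions are chosen,

$$J(x^*)(x_k-x^*)\to0\qquad\text{and}\qquad\Psi(x_k)\to\Psi(x^*).$$

This formulation allows (1) to have several solutions. For a Tikhonov function it implies $x_k\to x^*$, because then

$$\Psi(x_k)-\Psi(x^*)=-\lambda^*(s(x^*)-b)^TJ(x^*)(x_k-x^*)+\tfrac12\|L(x_k-x^*)\|^2 .$$

The answer involves one geometric quantity. Let $\kappa(x)$ be the smallest $\kappa\ge 0$ such that

$$|r^Ts''(x)[v,v]|\le\kappa\,\|r\|\,\|J(x)v\|^2\quad\text{for all } r,v \text{ with } r^TJ(x)v=0, \tag{4}$$

and put $\kappa(x)=\infty$ if there is none. When $J(x)v\ne0$, inequality (4) says that the curve $t\mapsto s(x+tv)$ has curvature at most $\kappa$ at $t=0$.

**Theorem 1.1.** *Suppose that $J(x)$ has rank at least two at some point. The following statements are equivalent.*

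1. *The null space $N(x)$ does not depend on $x$.*
2. *The curvature $\kappa$ is bounded on compact sets.*
3. *For every compact set $K$ and all sufficiently small $\sigma$, every KKT point in $K$ is attracting, for all data and all regularization functions.*
4. *For every compact set $K$ there are one $\sigma>0$ and one $\beta\in(0,1]$ such that, for all data and all Tikhonov functions, the following holds. If a KKT point $x^*\in K$ is the unique solution of (1), then the initial points from which (3) converges to $x^*$ have positive measure in every neighborhood of $x^*$.*

*When these statements hold, the conclusion of statement 3 is true if $\sigma\sup_K\kappa<1$ and false if $\sigma\sup_K\kappa>1$.*

Statement 1 means that

$$s(x)=\bar s(Px), \tag{5}$$

where $P$ is linear and surjective and $\bar s$ has an injective Jacobian. Thus a safe model may lose any amount of information, provided that it does so through a fixed linear map. Statement 4 is a much weaker requirement than statement 3. Its failure shows that no other model can be repaired by fixed damping.

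Section 2 proves convergence below the threshold and divergence above it. Section 3 shows that bounded curvature forces (5), which completes the proof of Theorem 1.1. We compare with earlier results in section 4, treat the Talbot-Lau model in section 5 and conclude in section 6.

## 2. Analysis of the Sequential Projected Newton method

### 2.1. Local convergence

In this subsection and the next we assume (5). A regularization function attains its minimum on every affine subspace, so

$$\bar\Psi(\xi)=\min\{\Psi(x):Px=\xi\}$$

is a finite convex function. A point $y$ solves the sub-problem at $x$ if and only if $\Psi(y)=\bar\Psi(Py)$ and $Py$ solves the sub-problem for $(\bar s,\bar\Psi)$ at $Px$. KKT points and unconstrained minimizers correspond in the same way.

It therefore suffices to treat the *reduced setting*, in which $P=I$, every $J(x)$ is injective and $\Psi$ is any finite convex function. A feasible sub-problem then has a solution, since its feasible set is compact.

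**Lemma 2.1.** *In the reduced setting, let $x^*$ be a KKT point and let $\Lambda$ be its set of multipliers. For $x$ near $x^*$ the sub-problem at $x$ is solvable. Every solution $y$ satisfies $q_x(y)=0$ and $-\lambda\nabla q_x(y)\in\partial\Psi(y)$ for some $\lambda>0$. Moreover $y\to x^*$ and $\operatorname{dist}(\lambda,\Lambda)\to0$ as $x\to x^*$, uniformly over these choices.*

*Proof.* By (2) we have $\nabla c(x^*)\ne0$, and $\Lambda$ is a compact subset of $(0,\infty)$. Since $q_{x^*}(x^*)=0$ and $\nabla q_{x^*}(x^*)=\nabla c(x^*)$, there are $\hat y$ and $\theta>0$ with $q_x(\hat y)\le-\theta$ for all $x$ near $x^*$. The feasible sets are also uniformly bounded. Hence solutions $y$ exist and have multipliers $\lambda\ge0$. These are bounded, because $\Psi(y)\le\Psi(\hat y)-\lambda\theta$.

As $x\to x^*$, every limit point of $(y,\lambda)$ satisfies the optimality conditions of the sub-problem at $x^*$. The only solution of that sub-problem is $x^*$, since $x^*$ minimizes the strictly convex function $\Psi+\lambda^*q_{x^*}$. So all limit points lie in $\{x^*\}\times\Lambda$. In particular $\lambda>0$, and therefore $q_x(y)=0$, for $x$ near $x^*$. ∎

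**Theorem 2.2.** *Assume (5). Let $x^*$ be a KKT point with residual $r=s(x^*)-b$, and put*

$$\rho=\sup\{|r^Ts''(x^*)[v,v]|:\ r^TJ(x^*)v=0,\ \|J(x^*)v\|\le1\},$$

*so that $\rho\le\sigma\kappa(x^*)$. If $\rho<1$, then $x^*$ is attracting, and*

$$\limsup_{k\to\infty}\|J(x^*)(x_k-x^*)\|^{1/k}\le\rho,\qquad \limsup_{k\to\infty}\big(|c(x_k)|+|\Psi(x_k)-\Psi(x^*)|\big)^{1/k}\le\rho^2 .$$

*Proof.* We work in the reduced setting and write

$$|v|=\|J(x^*)v\|,\qquad g=\nabla c(x^*),\qquad S[v,w]=r^Ts''(x^*)[v,w].$$

Taylor's theorem gives, as $x,y\to x^*$,

$$c(y)-q_x(y)=\tfrac12S[y-x,y-x]+o(|y-x|^2). \tag{6}$$

Take $(y,\lambda)$ as in Lemma 2.1 and put $e=x-x^*$ and $e_+=y-x^*$. Below, $\mathcal E$ denotes any term that is $o(|e|^2+|e_+|^2)$ as $x\to x^*$. Choose $\lambda^*\in\Lambda$ closest to $\lambda$, so that $\lambda/\lambda^*\to1$. The subgradient inequalities at $x^*$ and $y$ read

$$-\lambda^*g^Te_+\le\Psi(y)-\Psi(x^*)\le-\lambda\nabla q_x(y)^Te_+ . \tag{7}$$

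We expand both sides. On the one hand $c(y)=g^Te_++\frac12|e_+|^2+\frac12S[e_+,e_+]+\mathcal E$. Together with (6) and $q_x(y)=0$ this gives

$$-g^Te_+=\tfrac12|e_+|^2+S[e,e_+]-\tfrac12S[e,e]+\mathcal E. \tag{8}$$

On the other hand $q_x(x^*)=-\nabla q_x(y)^Te_++\frac12\|J(x)e_+\|^2$, while (6) gives $q_x(x^*)=-\frac12S[e,e]+\mathcal E$. Hence

$$\nabla q_x(y)^Te_+=\tfrac12|e_+|^2+\tfrac12S[e,e]+\mathcal E. \tag{9}$$

Insert (8) and (9) in (7). Because $\lambda/\lambda^*\to1$, the terms $S[e,e]$ cancel up to $\mathcal E$, and we obtain

$$|e_+|^2\le-S[e,e_+]+\mathcal E. \tag{10}$$

It follows that $|e_+|=O(|e|)$. By (6)–(9),

$$|g^Te_+|+|c(y)|+|\Psi(y)-\Psi(x^*)|=O(|e|^2). \tag{11}$$

On the hyperplane $g^Tv=0$, the symmetric form $S$ has norm $\rho$ with respect to $|\cdot|$. Project $e$ and $e_+$ on this hyperplane, orthogonally for $|\cdot|$. Using (11) we find a constant $C$ with

$$|S[e,e_+]|\le(\rho|e|+C|g^Te|)\,|e_+|+O(|e|^3).$$

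Now (10) yields $|e_+|\le\rho|e|+C|g^Te|+o(|e|)$.

Fix $\rho'\in(\rho,1)$ and define the norm $|v|_*=|v|+(C/\rho')|g^Tv|$. The last estimate and (11) give $|e_+|_*\le\rho'|e|_*$ for small $e$. This proves convergence. The first rate follows by letting $\rho'\downarrow\rho$, and the second follows from (11). ∎

The squared rate is in line with the experiments in [1], where the discrepancy settles much sooner than the iterates.

### 2.2. Convergence from a feasible initial point

The neighborhood in Theorem 2.2 may depend on $\Psi$. The algorithm in [1], however, starts from a point that is only known to fit the data. For a smaller noise-level this is enough.

**Theorem 2.3.** *Assume (5) and let $\|s(x_0)-b\|<\sigma$. Let $\gamma,M>0$ be such that*

$$\|J(x)v\|\ge\gamma\|Pv\|,\qquad\|s''(x)[v,w]\|\le M\|Pv\|\,\|Pw\|$$

*for all $v,w$ and all $x$ in $B=\{x:\|P(x-x_0)\|\le3\sigma/\gamma\}$. Suppose that $B$ contains no unconstrained minimizer of $\Psi$ and that $\eta:=\sigma M/\gamma^2\le1/36$. Then the full-step method is well defined,*

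$$\|P(x_{k+1}-x_k)\|\le\frac{2\sigma}{\gamma}\,(2\sqrt\eta)^k,$$

*and $Px_k\to Px^*$ for a KKT point $x^*$.*

*Proof.* We work in the reduced setting. Put $R_k(y)=s(x_k)+J(x_k)(y-x_k)-b$ and $d_k=\|x_{k+1}-x_k\|$. The first sub-problem is feasible and $d_0\le2\sigma/\gamma$. Also $d_0>0$, since a strictly feasible solution would minimize $\Psi$.

Let $k\ge1$, and suppose that $x_1,\dots,x_k$ exist with $d_j\le2\sqrt\eta\,d_{j-1}\le d_{j-1}/3$ for $1\le j<k$. Then $D=\|x_k-x_0\|$ lies in $[d_0/2,3d_0/2]$. Hence $x_k\in B$ and $d_{k-1}\le D$. Both $R_k(x_0)$ and $R_k(x_k)$ have norm at most $\sigma+MD^2/2$. The parallelogram law and $D\le3\sigma/\gamma$ give

$$\Big\|R_k\Big(\frac{x_0+x_k}2\Big)\Big\|^2\le\sigma^2+\gamma^2D^2\Big(\eta+\frac94\eta^2-\frac14\Big)\le\sigma^2-\frac{\gamma^2d_0^2}{20}. \tag{12}$$

So $x_{k+1}$ exists.

At each of the points $x_k$ and $x_{k+1}$, the maps $R_k$ and $R_{k-1}$ differ by at most

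$$\Delta=\tfrac12Md_{k-1}^2+Md_{k-1}d_k .$$

For $z=(x_k+x_{k+1})/2$ and $j\in\{k-1,k\}$, the parallelogram law therefore gives

$$\|R_j(z)\|^2\le\tfrac12\sigma^2+\tfrac12(\sigma+\Delta)^2-\tfrac14\gamma^2d_k^2 .$$

Suppose that $z$ were strictly feasible for both sub-problems. Optimality and convexity would force $\Psi(z)=\Psi(x_k)=\Psi(x_{k+1})$. Then $z$, and hence $x_k\in B$, would be an unconstrained minimizer. This is excluded, so

$$\gamma^2d_k^2\le4\sigma\Delta+2\Delta^2 .$$

If $d_{k-1}=0$, then $d_k=0$. Otherwise $t=d_k/d_{k-1}$ satisfies

$$t^2\le4\eta(t+\tfrac12)+8\eta^2(t+\tfrac12)^2 .$$

The right-hand side divided by $t^2$ is decreasing in $t>0$. At $t=2\sqrt\eta$ it equals $\frac12+2\sqrt\eta+8(\eta+\sqrt\eta/4)^2$, which is less than one. Hence $t\le2\sqrt\eta$, and the induction is complete.

The iterates thus converge to some $x^*\in B$ with $c(x^*)\le0$. By (12) the sub-problem at $x^*$ has strictly feasible points. Each such point $y$ is feasible at step $k$ for large $k$, so $\Psi(x^*)\le\Psi(y)$. These points are dense in the feasible set, so $x^*$ solves its own sub-problem. Slater's condition holds and $x^*$ does not minimize $\Psi$, so $x^*$ is a KKT point. ∎

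### 2.3. Divergence

We no longer assume (5), and $\kappa(x^*)=\infty$ is allowed.

**Theorem 2.4.** *Let $\operatorname{rank}J(x^*)\ge2$, $\beta\in(0,1]$ and $\sigma\kappa(x^*)>2/\beta-1$. There are data $b$, a Tikhonov function $\Psi$ and a compact neighborhood $\mathcal B$ of $x^*$ with the following properties. The point $x^*$ is a KKT point and the unique global solution of (1). For every $x_0\in\mathcal B$ the iterates (3) are well defined and stay in $\mathcal B$. For almost every $x_0\in\mathcal B$ they do not converge.*

*Proof.* **The data.** By (4) there are $v$ and $r$ with $\|r\|=\sigma$, $r^TJ(x^*)v=0$ and

$$S:=r^Ts''(x^*)[v,v]>(2/\beta-1)\,a,\qquad a:=\|J(x^*)v\|^2\ge0 .$$

The range of $J(x^*)$ contains a nonzero vector orthogonal to $J(x^*)v$. After a small perturbation of $r$ in that direction and a rescaling, we may therefore also assume $g:=J(x^*)^Tr\ne0$. Put $b=s(x^*)-r$.

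**The regularization function.** Since $v\neq0$ and $g^Tv=0$, there is $W\in\mathbb R^{n\times(n-1)}$ such that $(v,W)$ is invertible and $W^Tg=e_1$. For $\varepsilon>0$ and $H>0$ we introduce coordinates $X=(z,h)\in\mathbb R\times\mathbb R^{n-1}$ and a Tikhonov function by

$$x=x^*+\varepsilon zv+\varepsilon^2Wh,\qquad\Psi=\tfrac12Hz^2+\tfrac12\|h-e_1\|^2 .$$

Put $c_\varepsilon(X)=\varepsilon^{-2}c(x)$ and $J_\varepsilon(X)=J(x)(v,\varepsilon W)$. Then $c_\varepsilon(0)=0$ and $\nabla c_\varepsilon(0)=(0,e_1)=-\nabla\Psi(0)$, so $x^*$ is a KKT point. The Hessian of $c_\varepsilon$ is $(v,\varepsilon W)^T\nabla^2c(x)(v,\varepsilon W)$. Consequently, on compact sets as $\varepsilon\to0$,

$$c_\varepsilon\to c_0=h_1+\tfrac12(a+S)z^2\ \text{ in }C^2,\qquad J_\varepsilon\to J_0=(J(x^*)v,0)\ \text{ in }C^1. \tag{13}$$

For fixed $H$ and small $\varepsilon$, the function $\Psi+c_\varepsilon$ is strictly convex on the ellipsoid $\{\Psi\le\frac12\}$, where it has the minimum $\frac12$ at $X=0$. Hence $c_\varepsilon>0$ at every other point of this ellipsoid. So $x^*$ is the unique global solution.

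**The iteration.** The sub-problem at $X$ minimizes $\Psi(X')$ subject to

$$c_\varepsilon(X)+\nabla c_\varepsilon(X)^T(X'-X)+\tfrac12\|J_\varepsilon(X)(X'-X)\|^2\le0 .$$

For $X=0$, its KKT equations with active constraint are solved by $(X',\lambda)=(0,1)$. Their Jacobian with respect to $(X',\lambda)$ is a positive definite matrix bordered by a nonzero vector, so it is invertible.

Put $H_0=\beta S/(2-\beta)-a>0$. By (13) and the implicit function theorem with parameters, the equations have a solution with $\lambda>0$ for all $(X,H,\varepsilon)$ near $(0,H_0,0)$ with $\varepsilon\ge0$. By strict convexity, $X'$ is the unique solution of the sub-problem. The iteration map $G(X)=(1-\beta)X+\beta X'$ satisfies $G(0)=0$. Both $G$ and its derivative $G'$ are continuous in $(X,H,\varepsilon)$.

For $\varepsilon=0$ the constraint is $h_1'+\frac12az'^2+Szz'-\frac12Sz^2\le0$. With $\omega=\lambda S/(H+\lambda a)$, the KKT equations become

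$$z'=-\omega z,\qquad h'=(1-\lambda)e_1,\qquad1-\lambda=z^2\big(\tfrac12S+S\omega-\tfrac12a\omega^2\big).$$

Since $a\omega\le S$, we have $0<1-\lambda=O(z^2)$ for small $z\ne0$. Moreover

$$G(z,h)=\big((1-\beta-\beta\omega)z,\ (1-\beta)h+\beta(1-\lambda)e_1\big). \tag{14}$$

**An invariant box.** We use the norm $\max\{|z|,\|h\|\}$ and the induced operator norm. First let $H=H_0$ and $\varepsilon=0$. The factor $1-\beta-\beta\omega$ equals $-1$ at $\lambda=1$, and $\omega$ is strictly increasing in $\lambda$. So this factor lies in $(-1,0)$ for small $z\ne0$. By (14), a sufficiently small closed ball $\mathcal B$ around $0$ satisfies

$$G(\mathcal B)\subset\operatorname{int}\mathcal B,\qquad\big\|G'(X)-\operatorname{diag}(-1,(1-\beta)I)\big\|<\beta/4\quad(X\in\mathcal B). \tag{15}$$

These properties persist under small changes of $H$ and $\varepsilon$.

Fix $H$ slightly below $H_0$. For $\varepsilon=0$ we then have $G'(0)=\operatorname{diag}(-1-\theta,(1-\beta)I)$ with $\theta>0$. Finally fix $\varepsilon>0$ so small that $x^*$ is the unique solution, (15) holds, and

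$$\big\|G'(X)-\operatorname{diag}(-1-\theta,(1-\beta)I)\big\|<\theta\quad\text{for }X\text{ near }0. \tag{16}$$

**Non-convergence.** By (15), $\|G(X)-X\|\ge\frac34\beta\|X\|$ on $\mathcal B$. So a convergent orbit must tend to $0$.

Consider two points of $\mathcal B$ whose difference satisfies $\|\Delta h\|\le|\Delta z|$ and $\Delta z\ne0$. By (15), the difference of their images satisfies

$$|\Delta z_+|\ge(1-\tfrac14\beta)|\Delta z|,\qquad\|\Delta h_+\|\le(1-\tfrac34\beta)|\Delta z| .$$

Both conditions are therefore preserved. Once the two points are near $0$, (16) improves the first bound to $|\Delta z_+|\ge|\Delta z|$. Hence the two orbits cannot both tend to $0$.

Each line $h=\text{const}$ thus contains at most one point of $\mathcal B$ with a convergent orbit. The set of all such points is Borel, so it has measure zero by Fubini's theorem. ∎

## 3. Forward models of bounded curvature

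In this section $s$ may be defined on any open convex set $\Omega\subset\mathbb R^n$. We write $J^\dagger$ for the pseudoinverse.

**Lemma 3.1.** *We have $\kappa(x)<\infty$ if and only if, for all $u\in N(x)$ and $v\in\mathbb R^n$,*

$$s''(x)[u,u]=0,\qquad s''(x)[u,v]\text{ and }J(x)v\text{ are linearly dependent}. \tag{17}$$

*In that case $\kappa(x)\le\|s''(x)\|\,\|J(x)^\dagger\|^2$.*

*Proof.* Let $\kappa(x)<\infty$. Applying (4) to $u$ gives the first condition. Applying it to $v+tu$, with $r\perp Jv$, shows that $t\,r^Ts''[u,v]$ is bounded in $t$. This gives the second condition.

Conversely, assume (17) and let $r\perp Jv$. If $Jv=0$, then $s''[v,v]=0$. Otherwise $r^Ts''[v,v]=r^Ts''[v_1,v_1]$ with $v_1=J^\dagger Jv$, and the bound follows. ∎

The curvature controls only the part of $s''[v,v]$ that is normal to $Jv$. It gives no direct control of the speed $\|Jv\|$ along a line. It does control one particular ratio of an area to a power of the speed. Define

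$$\Gamma(x;v,w)=\|J(x)v\|^2\|J(x)w\|^2-\big(v^TJ(x)^TJ(x)w\big)^2,\qquad \mathcal I(x;v,w)=\frac{\Gamma(x;v,w)}{\|J(x)v\|^3}.$$

If $J(x)v\ne0$, then $\mathcal I(x;v,w)=0$ precisely when $w\in N(x)+\mathbb Rv$.

**Lemma 3.2.** *Let $y=x+t_0v$ with $t_0>0$ and $J(x)v\ne0$. Suppose that $J$ has constant rank and $\kappa\le\bar\kappa<\infty$ on the segment $[x,y]$. Then $Jv$ does not vanish on the segment, and for every $w$*

$$e^{-3\bar\kappa\ell}\,\mathcal I(x;v,w)\le \mathcal I(y;v,w)\le e^{3\bar\kappa\ell}\,\mathcal I(x;v,w), \tag{18}$$

*where $\ell=\int_0^{t_0}\|J(x+tv)v\|\,dt$. In particular,*

$$N(x)+\mathbb Rv=N(y)+\mathbb Rv. \tag{19}$$

*Proof.* Put $V(t)=J(x+tv)v$. The pseudoinverse is bounded on the segment, and $u=v-J^\dagger V$ lies in the null space. By (17),

$$\|V'\|=\|s''[v,v]-s''[u,u]\|\le C\|V\| .$$

Gronwall's inequality shows that $V$ has no zero.

Write $\mathcal I(t)=\mathcal I(x+tv;v,w)$. We claim that

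$$|\mathcal I'|\le3\bar\kappa\|V\|\,\mathcal I. \tag{20}$$

At a zero of the nonnegative function $\mathcal I$ this is clear. At any other point, choose $\hat v=v/\|V\|$ and $\hat w\in\operatorname{span}\{v,w\}$ such that $\hat V=J\hat v$ and $\hat W=J\hat w$ are orthonormal at that point. Replacing $(v,w)$ by these fixed vectors multiplies $\mathcal I(\,\cdot\,;v,w)$ by a constant. Differentiating in the direction $\hat v$ therefore gives

$$\frac{\mathcal I'}{\|V\|\,\mathcal I}=2\hat W^Ts''[\hat v,\hat w]-\hat V^Ts''[\hat v,\hat v].$$

The right-hand side equals $f'(0)$, where

$$f(\theta)=(-\sin\theta\,\hat V+\cos\theta\,\hat W)^Ts''[u_\theta,u_\theta],\qquad u_\theta=\cos\theta\,\hat v+\sin\theta\,\hat w .$$

By (4) we have $|f|\le\bar\kappa$. Bernstein's inequality [2] states that a trigonometric polynomial of degree at most $d$ satisfies $\|f'\|_\infty\le d\|f\|_\infty$. Here $d=3$, which proves (20). Gronwall's inequality gives (18), and (19) follows by comparing zero sets in $w$. ∎

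**Theorem 3.3.** *Let $\nu=\max_\Omega\operatorname{rank}J\ge2$ and $U=\{x\in\Omega:\operatorname{rank}J(x)=\nu\}$. Suppose that $\kappa$ is bounded on $U\cap K$ for every compact $K\subset\Omega$. Then $U=\Omega$, and one of the following holds.*

- *(a) The null space $N(x)$ is constant on $\Omega$.*
- *(b) There is a point $z\notin\Omega$ such that $J(x)(x-z)=0$ for all $x\in\Omega$.*

*In particular, (a) holds if $\Omega=\mathbb R^n$.*

*Proof.* **The rank is constant.** The set $U$ is open. Suppose $U\ne\Omega$. Take a point of $U$ close to a boundary point of $U$ in $\Omega$, and let $B$ be the largest open ball in $U$ centered there. Then $\bar B\subset\Omega$, and there is a point $y^*\in\partial B\setminus U$. The constants in (18) are uniform over all segments in $B$.

There is $x_1\in B$ with $J(x_1)(y^*-x_1)\ne0$, since otherwise $s$ would equal $s(y^*)$ throughout $B$. As $\nu\ge2$, we can choose $u$ with $\Gamma(x_1;y^*-x_1,u)>0$. For small $\varepsilon>0$ the point $x_2=x_1+\varepsilon u$ lies in $B$, and

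$$\Gamma(x_i;y^*-x_1,y^*-x_2)=\varepsilon^2\,\Gamma(x_i;y^*-x_1,u)>0,\qquad i=1,2 .$$

For $y\in B$ near $y^*$, put $v_i=y-x_i$ and $a_i=\|J(y)v_i\|$. Apply Lemma 3.2 on both segments $[x_i,y]$. It shows that $a_1,a_2>0$ and

$$a_1^2a_2^2\ge\Gamma(y;v_1,v_2)\ge\theta\max\{a_1,a_2\}^3,$$

with $\theta>0$ independent of $y$. Thus $\min\{a_1,a_2\}^2\ge\theta\max\{a_1,a_2\}$, and so $a_1\ge\theta$. Letting $y\to y^*$ gives $J(y^*)v\ne0$ for $v=y^*-x_1$.

We may now pass to the limit in (18) along the segment from $x_1$ to $y^*$. This gives $N(y^*)+\mathbb Rv=N(x_1)+\mathbb Rv$. Both sums are direct, so $y^*\in U$, a contradiction.

**The null spaces.** Put $d=n-\nu$ and $\hat x=(x,1)\in\mathbb R^{n+1}$. Consider the $(d+1)$-dimensional subspaces

$$F_x=\mathbb R\hat x+\big(N(x)\times\{0\}\big)=\{(u,t):J(x)(u-tx)=0\}.$$

If $\hat y\notin F_x$, then $J(x)(y-x)\ne0$. By (19), $F_x+F_y$ then has dimension $d+2$, and so $F_x\cap F_y$ has dimension $d$.

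Choose points $p,p'\in\Omega$ with $\hat p'\notin F_p$. Put $Z=F_p\cap F_{p'}$ and $E=F_p+F_{p'}$. Since $\dim E=d+2\le n$, the points $y$ with $\hat y\notin E$ are dense in $\Omega$. For such $y$, the space $F_y\cap E$ has dimension at most $d$. It contains the $d$-dimensional spaces $F_y\cap F_p$ and $F_y\cap F_{p'}$. These two spaces therefore coincide, and they equal $Z$. By continuity,

$$J(y)(u-ty)=0\qquad\text{for all }(u,t)\in Z\text{ and all }y\in\Omega .$$

If $Z\subset\mathbb R^n\times\{0\}$, comparing dimensions gives (a). Otherwise $Z$ contains some $(z,1)$, and $J(y)(y-z)=0$ on $\Omega$. If $z$ were in $\Omega$, then $s$ would be constant. So (b) holds. ∎

Case (b) occurs for the central projection $s(x)=(x_1/x_3,x_2/x_3)$ on $\{x_3>0\}$, which has $\kappa=0$. The hypothesis $\nu\ge2$ is needed, since the scalar function $s(x)=x^3$ has $\kappa=0$ and non-constant rank.

*Proof of Theorem 1.1.* Assume statement 1. Then $s''(x)[u,\cdot]=0$ for $u\in N(x)$, and $J^\dagger$ is continuous. Lemma 3.1 gives statement 2. Conversely, statement 2 implies statement 1 by Theorem 3.3.

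Under statements 1 and 2, Theorem 2.2 gives the conclusion of statement 3 whenever $\sigma\sup_K\kappa<1$. Theorem 2.4 with $\beta=1$ shows that this conclusion fails when $\sigma\sup_K\kappa>1$. Statement 3 implies statement 4, with $\beta=1$.

Finally, assume statement 4. Theorem 2.4 gives $\kappa\le(2/\beta-1)/\sigma$ on $U\cap K$ for each compact $K$. Theorem 3.3 then gives statement 1. ∎

For analytic models, a dimension count can show that the obstruction is present almost everywhere.

**Corollary 3.4.** *Let $s$ be real analytic on $\mathbb R^n$ with maximal rank $\nu$, and let $N_0=\bigcap_xN(x)$. If $2\le\nu<n-\dim N_0$, then $\operatorname{rank}J(x)=\nu$ and $\kappa(x)=\infty$ for almost every $x$.*

*Proof.* The zero set of a nonzero analytic function has measure zero, so $U$ has full measure. Let $E_j(x)$ be the $j$th elementary symmetric function of the eigenvalues of $J(x)^TJ(x)$. The matrix

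$$\Pi(x)=\sum_{j=0}^{\nu}(-1)^jE_{\nu-j}(x)\big(J(x)^TJ(x)\big)^j$$

is analytic on $\mathbb R^n$. On $U$ it equals $\prod_i(\lambda_iI-J^TJ)$, taken over the nonzero eigenvalues, so its range is $N(x)$. Substituting $u=\Pi(x)u_0$ turns (17) into a family of analytic equations in $x$.

Suppose that $\kappa<\infty$ on a set of positive measure. Then these equations hold identically. By Lemma 3.1, $\kappa$ is locally bounded on $U$, so Theorem 3.3 applies on a ball in $U$. In case (a), analytic continuation gives $\dim N_0=n-\nu$. In case (b), it gives $J(x)(x-z)=0$ on all of $\mathbb R^n$, so that $s$ is constant. Both cases contradict the hypothesis. ∎

## 4. Related work

For quadratic $\Psi$, the full-step iteration (3) is the second phase of Occam's inversion [3]. Versions with $\ell_1$ and total variation regularization are developed computationally in [4]. Pes and Rodriguez [5] study the related minimal-norm Gauss-Newton method, exhibit non-convergence on underdetermined problems and propose relaxation strategies.

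The iteration is also an instance of sequential convex programming, whose local convergence was studied by Tran Dinh and Diehl [6]. The closest earlier result is that of Messerer, Baumgärtner and Diehl [7], who determine the exact local rate of convergence or divergence at a regular solution of a given smooth problem. For smooth $\Psi$, the rate in Theorem 2.2 and the linear instability behind Theorem 2.4 can be derived from their analysis. Theorem 2.2 needs neither smoothness of $\Psi$ nor uniqueness of the solution or the multiplier. The main difference is that Theorem 1.1 eliminates $b$ and $\Psi$, and gives a necessary and sufficient condition on the forward model. We are not aware of an earlier characterization of this kind.

The product of a residual and a curvature is classical in the analysis of Gauss-Newton [8]. There only the curvature normal to the model manifold matters. At a KKT point of (1) the residual is not normal to that manifold, so the bending of lines within it also enters. Curvatures of images of lines are used by Bates and Watts [9] and in Chavent's theory of finite curvature problems [10]. Chavent's hypothesis $\|s''[v,v]\|\le R^{-1}\|Jv\|^2$ implies $\kappa\le1/R$ and serves as a sufficient condition in a well-posedness theory. The case $\kappa=0$ of Theorem 3.3 belongs to the fundamental theorem of projective geometry; see [11].

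Three devices in our proofs are borrowed. The midpoint argument in Theorem 2.3 follows the idea of Polyak's convexity principle [12]. Theorem 2.4 uses a period-doubling bifurcation and a standard invariant cone argument. The end of the proof of Theorem 3.3 is the classical argument for subspaces that meet pairwise in codimension one.

Hanke, Neubauer and Scherzer [13] use a factorization $J(y)=R(y,x)J(x)$, with $R$ close to the identity, as a sufficient condition for their tangential cone condition. In finite dimensions, a factorization of this form for all $x,y$ says that the null space is constant. Theorem 1.1 shows that this structure is necessary for the SPN method. The cone condition cannot replace it. Indeed, $s(x)=(x_1,\,x_2+x_1x_3)$ satisfies

$$\|s(y)-s(x)-J(x)(y-x)\|\le|y_3-x_3|\,\|s(y)-s(x)\|,$$

so its cone constant is arbitrarily small on small balls. Yet (17) fails at every point for $u=(0,-x_1,1)$ and $v=(1,0,0)$, and hence $\kappa\equiv\infty$.

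## 5. Application: Talbot-Lau X-ray phase contrast imaging

The unknown $x=(\mu,\epsilon,\delta)\in\mathbb R^{3\tilde n}$ consists of the absorption, dark field and phase images. Let $A$ be the projection matrix and $A_\phi$ the differential projection matrix. Put $\bar A=\operatorname{diag}(A,A,A_\phi)$ and $(t,u,w)=\bar Ax$. An exposure of ray $i$ at reference phase $\phi$ has intensity

$$s_0e^{-t_i}\big[1+v_0e^{-u_i}\cos(\phi+w_i)\big],\qquad s_0>0,\quad0<v_0<1. \tag{21}$$

### 5.1. One exposure per ray

In [1] each of the $m$ rays is exposed once, at a phase $\phi_i$.

**Theorem 5.1.** *Suppose that $\operatorname{rank}A\ge2$, that $\cos\phi_i\ne0$ whenever row $i$ of $A_\phi$ vanishes, and that*

$$m<2\operatorname{rank}A+\operatorname{rank}A_\phi. \tag{22}$$

*Then for almost every $x^*$, the conclusion of Theorem 2.4 holds for every $\sigma>0$ and every $\beta\in(0,1]$.*

*Proof.* We show that $N_0=\ker\bar A$. The inclusion $\ker\bar A\subset N_0$ is clear. Let $v\in N_0$, and let $(t',u',w')$ be the entries of $\bar Av$ that belong to ray $i$. Choose $x=(0,0,\delta)$ such that $\theta=\phi_i+(A_\phi\delta)_i$ has nonzero cosine. The function

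$$s_i(x+\tau v)/s_0=e^{-\tau t'}+v_0e^{-\tau(t'+u')}\cos(\theta+\tau w')$$

is constant in $\tau$. Exponentials with distinct exponents are linearly independent. If $w'\ne0$, two non-real exponents occur with nonzero coefficients, so $w'=0$. If then $u'\ne0$, two distinct real exponents occur with nonzero coefficients, so $u'=0$. Finally $t'=0$, because $1+v_0\cos\theta>0$.

Thus $n-\dim N_0=\operatorname{rank}\bar A>m\ge\nu$. The first block of $J(0)$ is $-\operatorname{diag}(s(0))A$, and all entries of $s(0)$ are positive. Hence $\nu\ge2$, and Corollary 3.4 applies. ∎

In the test problems of [1], $A_\phi=DA$ with $D$ invertible, and the phases are $0$, $\pi/3$ and $2\pi/3$. If $A$ has full rank, then (22) is exactly the condition $m<n$.

### 5.2. Conventional phase stepping

Suppose instead that ray $i$ is exposed at the $Q\ge3$ phases $\phi_i+2\pi l/Q$, $l=1,\dots,Q$. Let $s_i(x)$ and $b_i$ now denote the corresponding vectors in $\mathbb R^Q$, and define

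$$a_i(x)=s_0\sqrt Q\,e^{-t_i}\min\{1,\ v_0e^{-u_i}/\sqrt2\}.$$

For $u_i\ge0$ this is the norm of the oscillating part of the stepping curve.

**Theorem 5.2.** *For arbitrary $A$ and $A_\phi$ we have $N(x)=\ker\bar A$ at every $x$. For any regularization function, a KKT point $x^*$ is attracting if*

$$\max_i\frac{\|s_i(x^*)-b_i\|}{a_i(x^*)}<1,$$

*and this maximum bounds the rate $\rho$ in Theorem 2.2.*

*Proof.* The vectors with entries $1$, $\cos(2\pi l/Q)$ and $\sin(2\pi l/Q)$ are orthogonal, with squared norms $Q$, $Q/2$ and $Q/2$. By (21), $s_i(x)$ is therefore the image, under a fixed linear isometry $\mathbb R\times\mathbb C\to\mathbb R^Q$, of the pair

$$f_i=s_0\sqrt Q\,e^{-t_i},\qquad g_i=s_0v_0\sqrt{Q/2}\;e^{-t_i-u_i+\mathrm i(\phi_i+w_i)} .$$

Both derivatives vanish in a direction $v$ exactly when $t_i$, $u_i$ and $w_i$ are constant in that direction. So $N(x)=\ker\bar A$.

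Along any line we have $f_i''=(f_i')^2/f_i$ and $g_i''=(g_i')^2/g_i$. Writing $J_i$ for the Jacobian of $s_i$, we obtain $\|s_i''[v,v]\|\le\|J_iv\|^2/a_i$. With $r_i=s_i(x^*)-b_i$ it follows that

$$|r^Ts''[v,v]|\le\sum_i\frac{\|r_i\|}{a_i}\|J_iv\|^2\le\Big(\max_i\frac{\|r_i\|}{a_i}\Big)\|Jv\|^2 .$$

Theorem 2.2 completes the proof. ∎

The criterion compares the residual of each ray with its fringe amplitude. It involves neither the number of rays nor the conditioning of $A$, so it applies equally to sparse-view and limited-angle scans.

## 6. Conclusions and outlook

For models of rank at least two, the full-step SPN method is locally reliable for all regularization functions exactly when the null space of the Jacobian is fixed. The critical noise-level is then $1/\kappa$. The comparison of $m$ with $n$ does not decide the matter: two Talbot-Lau scans with the same number of measurements can lie on opposite sides of this classification.

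The divergence theorem constructs its Tikhonov function. It does not assert that a prescribed regularization function, such as total variation, fails on given data, and it is compatible with the successful underdetermined runs mentioned in [1]. A classification for one fixed regularization function remains open. We have also not treated the borderline case $\sigma\kappa=1$ or inexact solution of the sub-problems, and the constant $1/36$ in Theorem 2.3 is not claimed to be optimal.

## References

[1] J. Cornelis and W. Vanroose. Sequential Projected Newton method for regularization of nonlinear least squares problems. arXiv:2105.04988, 2021.

[2] A. Zygmund. *Trigonometric Series*, volume II, chapter X. Cambridge University Press, 1959.

[3] S. C. Constable, R. L. Parker and C. G. Constable. Occam's inversion: a practical algorithm for generating smooth models from electromagnetic sounding data. *Geophysics*, 52:289–300, 1987.

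[4] A. Ray. Extending Occam's inversion with lasso fusion, overcomplete dictionaries, and isotropic total variation regularisation. arXiv:2608.14225, 2026.

[5] F. Pes and G. Rodriguez. A doubly relaxed minimal-norm Gauss-Newton method for underdetermined nonlinear least-squares problems. arXiv:2101.07560, 2021.

[6] Q. Tran Dinh and M. Diehl. Local convergence of sequential convex programming for nonconvex optimization. In *Recent Advances in Optimization and its Applications in Engineering*. Springer, 2010.

[7] F. Messerer, K. Baumgärtner and M. Diehl. Survey of sequential convex programming and generalized Gauss-Newton methods. *ESAIM: Proceedings and Surveys*, 71:64–88, 2021.

[8] H. Ramsin and P.-Å. Wedin. A comparison of some algorithms for the nonlinear least squares problem. *BIT*, 17:72–90, 1977.

[9] D. M. Bates and D. G. Watts. Relative curvature measures of nonlinearity. *Journal of the Royal Statistical Society B*, 42:1–25, 1980.

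[10] G. Chavent. *Nonlinear Least Squares for Inverse Problems*. Springer, 2009.

[11] S. Artstein-Avidan and B. A. Slomka. The fundamental theorems of affine and projective geometry revisited. arXiv:1604.01762, 2016.

[12] B. T. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Analysis*, 9:159–168, 2001.

[13] M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik*, 72:21–37, 1995.
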